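# Concentration Bounds for Gaussian Linear Systems under Arbitrary Feedback: A Threshold at Dimension Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how reliably the matrix $A$ in $x_{k+1}=Ax_k+u_k+w_k$ can be estimated when nothing is known about the feedback that generates $u_k$. The noise is Gaussian with known covariance. Consider the probability that the estimation error is at least $\rho\le1$ although the smallest eigenvalue of the state Gram matrix has reached $\Lambda$, for the best estimator and the worst plant, horizon and feedback law. With one state, it is classical that this probability decays exponentially in $\rho^2\Lambda$. With two states, least squares can be inconsistent. We construct an estimator for which the probability decays exponentially in $\rho^4\Lambda$, and prove that the fourth power is optimal. With three or more states, the probability never falls below $1/10$, even for the known linear law $u_k=x_{k-1}$. Hence divergence of the Gram matrix permits consistent estimation for every plant and every feedback law if and only if there are at most two states.**

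## I. INTRODUCTION

Since the self-tuning regulator [2], adaptive control has relied on estimates computed from data that the controller itself has shaped. For regressors fixed in advance, least squares is consistent as soon as the smallest eigenvalue $\lambda_{\min}$ of their Gram matrix tends to infinity [8]. Under feedback, [9] added the condition $\log\lambda_{\max}=o(\lambda_{\min})$ and showed that least squares can fail without it. For Gaussian noise and a fixed feedback law, the extra condition can be dropped for almost every parameter [18], [7], but the exceptional set need not be empty [11]. The condition limits signal growth, so it is most restrictive while the loop is still unstable.

Finite time theory meets the same obstacle. The standard self-normalized bound [1] contains a log-determinant, and sharp results for linear systems restrict the unstable modes [16], [5], [15]. For $A=aI$ with $a>1$, least squares is inconsistent already with two states and no input [12], [13], [15]. An instrumental variable remedy for such open loop explosive systems is given in [13]. In general adaptive regression, [6] gives minimax lower bounds, and [4] shows that scale-invariant self-normalized bounds exist only in dimension one. The scalar case is indeed special. For Gaussian noise, [3] gave exponential error bounds that are uniform in the pole, and Rantzer [14] gave bounds that are also uniform in the control law. The last section of [14] proposes an extension to matrices.

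Here we settle how far bounds independent of the control law can be extended when *any* estimator is allowed. We assume Gaussian noise with known covariance and a known input matrix. The answer is different for one, two and three states. With two states the condition of [9] can be removed for every plant and every law, but the worst case error is of order $\lambda_{\min}^{-1/4}$ rather than $\lambda_{\min}^{-1/2}$. With three states no estimator is consistent for all plants, even if $\lambda_{\min}$ grows linearly in time and the law is known.

Section II collects standard tools and section III states the main result. Section IV constructs the estimator for two states. The lower bounds are proved in sections V and VI.

## II. NOTATION AND PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letters $c$ and $C$ denote positive absolute constants. For $a\in\mathbb R^2$, put $a^\perp=(-a_2,a_1)^\top$.

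If $w$ is a standard Gaussian vector and $\phi$ is smooth with bounded gradient, *Stein's identity* [17] states that

$$\mathbb E[w_i\phi(w)]=\mathbb E[\partial_i\phi(w)].$$

Three further facts will be used. References and proofs are in the Appendix.

*Proposition 1:* A nonnegative supermartingale that starts at one ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

*Proposition 2:* Suppose that the relative entropy $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$ is at most $\delta$ and that $\mathbb P_+[G]\ge3/4$. Then every event $E$ satisfies

$$\max\{\mathbb P_+[G\setminus E],\ \mathbb P_-[G\cap E]\}\ge e^{-2\delta}/4 .$$

*Proposition 3:* Let $x_1,\dots,x_t\in\mathbb R^n$ be jointly Gaussian with joint covariance at least $\sigma^2I$, and let $t\ge25n$. Then

$$\mathbb P\Big[\lambda_{\min}\Big(\sum_{k=1}^tx_kx_k^\top\Big)<\sigma^2t/4\Big]\le2e^{-t/32}.$$

## III. THE BEST POSSIBLE ESTIMATION ERROR BOUNDS

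The system under study is

$$x_{k+1}=Ax_k+u_k+w_k,\qquad x_k=0\ \text{ for }k\le0,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $w_0,w_1,\dots$ are independent $N(0,I)$. A known nonsingular covariance reduces to this case by a change of coordinates.

A *feedback law* makes $u_k$ a measurable function of $x_0,\dots,x_k$ and a random seed that is independent of the noise. Let $\mathcal F_k$ be generated by the seed and $w_0,\dots,w_{k-1}$. An *estimator* is a sequence of measurable functions $\widehat A_t$ of $x_0,u_0,\dots,x_t,u_t,x_{t+1}$. Thus it sees the inputs, but is not told the law. Put

$$y_k=x_{k+1}-u_k=Ax_k+w_k,\qquad \lambda_t=\lambda_{\min}\Big(\sum_{k=1}^tx_kx_k^\top\Big).$$

The best concentration bound that is valid for all plants and all laws is

$$p_n(\rho,\Lambda)=\inf_{\widehat A}\ \sup_{t,\,A,\,\text{law}}\ \mathbb P\big[\|\widehat A_t-A\|\ge\rho,\ \lambda_t\ge\Lambda\big].$$

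*Theorem 4:* For $0<\rho\le1$ and $\Lambda>0$,

$$c\,e^{-C\rho^2\Lambda}\le p_1(\rho,\Lambda)\le2e^{-\rho^2\Lambda/2},\tag{2}$$

$$c\,e^{-C\rho^4\Lambda}\le p_2(\rho,\Lambda)\le18e^{-c\rho^4\Lambda},\tag{3}$$

$$p_n(\rho,\Lambda)\ge1/10\qquad\text{for }n\ge3.\tag{4}$$

*Corollary 5:* An estimator for (1) that converges to $A$ almost surely on $\{\lambda_t\to\infty\}$, for every $A$ and every feedback law, exists if and only if $n\le2$.

*Remark 1.* The bounds (2) are classical and are included for comparison.

*Remark 2.* For $n=1$, the noise forces $\lambda_t$ to grow under every law, which is why [14] obtains a bound in terms of $t$. For $n\ge2$ this is no longer so. Take $A=0$, $u_k=Mx_k$ and a unit vector $v$ orthogonal to $x_t$. Then $v^\top x_k=(v^\top x_{k+1}-v^\top w_k)/M$, so $\lambda_t\to0$ as $M\to\infty$. This is the reason for measuring progress by $\lambda_t$. A bound in terms of $t$ is given in (9) below.

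The proofs of Theorem 4 and Corollary 5 are completed at the end of section VI.

## IV. AN ESTIMATOR FOR SECOND ORDER SYSTEMS

Let $n=2$. For $a,b\in\mathbb R^2$, define

$$D=a_1b_2-a_2b_1,\qquad N=1+|a|^2+|b|^2+D^2,$$

$$\omega=\frac{D^2}N,\qquad \nu=\frac{|a|^2+D^2}N,\qquad f=-\frac{Db^\perp}N,\qquad g=\frac{Da^\perp}N,$$

and let $J$ be the matrix with entries $J_{ij}=\partial f_j/\partial b_i$. Direct multiplication gives

$$af^\top+bg^\top=\omega I.\tag{5}$$

A time index $k$ on these quantities means evaluation at $(a,b)=(x_k,x_{k+1})$.

Two estimates will be combined. The first is

$$\bar A_t=\frac1{\Omega_t}\sum_{k=1}^{t-1}\big(y_kf_k^\top+y_{k+1}g_k^\top-J_k\big),\qquad\Omega_t=\sum_{k=1}^{t-1}\omega_k.\tag{6}$$

Without the terms $J_k$, this is a weighted average of the matrices that fit two consecutive samples exactly. The terms $J_k$ remove the bias caused by the dependence of $x_{k+1}$ on $w_k$.

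The second estimate is the weighted least squares solution

$$\check A_t=\Big(y_tx_t^\top+\sum_{k=1}^{t-1}\nu_ky_kx_k^\top\Big)U_t^{-1},\qquad U_t=x_tx_t^\top+\sum_{k=1}^{t-1}\nu_kx_kx_k^\top .$$

Either estimate is set to zero when it is undefined. With $\mu_t=\lambda_{\min}(U_t)$ and the absolute constant $K$ of Lemma 8, let

$$\widehat A_t=\begin{cases}\bar A_t&\text{if }\mu_t\|\bar A_t-\check A_t\|^2\le8K\Omega_t,\\ \check A_t&\text{otherwise.}\end{cases}\tag{7}$$

*Theorem 6:* Let $n=2$, $0<\rho\le1$ and $\Lambda>0$. For every $A$, every feedback law and every $\mathcal F_k$-stopping time $\tau\ge1$, the estimator (7) satisfies

$$\mathbb P\big[\tau<\infty,\ \|\widehat A_\tau-A\|\ge\rho,\ \lambda_\tau\ge\Lambda\big]\le18e^{-c\rho^4\Lambda}.\tag{8}$$

If in addition $|u_k|\le\kappa\max_{0\le j<L}|x_{k-j}|$ for all $k$, where $L\ge1$ is an integer, then

$$\mathbb P\big[\|\widehat A_t-A\|\ge\rho\big]\le C\exp\Big(-\frac{c\rho^2t}{L(2+\kappa+\|A\|)^2}\Big).\tag{9}$$

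*Remark 3.* Inequality (9) is a two-state counterpart of the estimation bound in [14]. The law may be nonlinear, time-varying and destabilizing. The estimator does not use $\rho$, $\Lambda$, $\kappa$ or $L$.

*Remark 4.* Later states were used as instruments, in open loop, in [13]. Under feedback only one step of look-ahead is safe, since $w_k$ enters $x_{k+1}$ before the controller can react, but enters $x_{k+2}$ through the unknown law. In the plane, one step is enough to obtain (5). The comparison (7) follows an idea of Lepskii [10].

The proof of Theorem 6 rests on three lemmas.

*Lemma 7:* For all $a,b$,

$$\max\{|f|^2,|g|^2\}\le\omega\le\nu\le1,\qquad|J_{ij}|\le4\sqrt\nu.\tag{10}$$

Moreover, there is an absolute constant $C_0\ge1$ such that, if $a,z$ are fixed and $b=z+w$ with $w\sim N(0,I)$, then

$$\mathbb E\big[\nu e^{|w|^2/4}\big]\le C_0\,\mathbb E\omega.\tag{11}$$

*Proof.* The first part of (10) follows from the definitions. Differentiation with respect to $b_i$ gives

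$$J_{ij}=-\frac{(1-2\omega)(\partial_iD)b_j^\perp}N-\frac{D\,\partial_ib^\perp_j}N+\frac{2Db_ib_j^\perp}{N^2}.$$

Since $|\partial_iD|\le|a|$, $|D|\le|a||b|$ and $|b|^2\le N$, we get $|J_{ij}|\le4|a||b|/N\le4\sqrt\nu$.

Inequality (11) is trivial for $a=0$. Otherwise, let $p$ and $q$ be the coordinates of $b$ along $a^\perp/|a|$ and $a/|a|$. Then

$$\nu=\frac{|a|^2(1+p^2)}{(1+|a|^2)(1+p^2)+q^2},\qquad\omega=\frac{p^2}{1+p^2}\,\nu.$$

The logarithmic derivatives in $p$ of the numerator and denominator of $\nu$ have the same sign and modulus at most one. The logarithmic derivative in $q$ also has modulus at most one. Hence $|\nabla_b\log\nu|\le2$, and with $\nu_0=\nu(a,z)$,

$$e^{-2|w|}\nu_0\le\nu\le e^{2|w|}\nu_0.$$

The upper bound shows that the left side of (11) is at most $C\nu_0$. Whatever $z$ is, the event $\{|p|\ge1,\ |w|\le3\}$ has probability at least $c$, and on this event $\omega\ge e^{-6}\nu_0/2$. This proves (11). □

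*Lemma 8:* There is an absolute constant $K\ge1$ with the following property. Let $0<\rho\le1$ and $\ell>0$, and let $\tau\ge1$ be a stopping time. Outside an event of probability at most $18e^{-\ell}$, if $\tau=t<\infty$, then

$$\Omega_t\|\bar A_t-A\|\le\frac\rho8\Omega_t+\frac{K\ell}\rho,\tag{12}$$

$$|w_t|^2+\sum_{k=1}^{t-1}\nu_k(1+|w_k|^2)\le K(\Omega_t+\ell).\tag{13}$$

*Proof.* By (5) and (6),

$$\Omega_t(\bar A_t-A)=\sum_{k=1}^{t-1}(w_kf_k^\top-J_k)+\sum_{k=1}^{t-1}w_{k+1}g_k^\top\tag{14}$$

when $\Omega_t>0$. When $\Omega_t=0$, (12) is trivial.

Write $\mathbb E_k$ for expectation given $\mathcal F_k$. Lemma 7 applies conditionally, with $a=x_k$ and $z=Ax_k+u_k$. Let $\xi_k$ be a fixed entry of $\pm(w_kf_k^\top-J_k)$. Stein's identity gives $\mathbb E_k\xi_k=0$, and (10) gives $|\xi_k|\le\sqrt{\nu_k}(4+|w_k|)$. By (11), there is an absolute constant $C_1\ge1$ such that

$$\tfrac12\mathbb E_k\big[\nu_k(5+|w_k|)^2e^{5+|w_k|}\big]\le C_1\mathbb E_k\omega_k.$$

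Put $\theta=\rho/(32C_1)$ and $Y_k=\theta\xi_k-C_1\theta^2\omega_k$. Then $|Y_k|\le\theta\sqrt{\nu_k}(5+|w_k|)$. The inequality $e^Y\le1+Y+Y^2e^{|Y|}/2$ yields

$$\mathbb E_ke^{Y_k}\le1-C_1\theta^2\mathbb E_k\omega_k+C_1\theta^2\mathbb E_k\omega_k=1.$$

If $\xi_k$ is instead an entry of $\pm w_{k+1}g_k^\top$, then given $\mathcal F_{k+1}$ it is centered Gaussian with variance at most $\omega_k$. In that case $\mathbb E_{k+1}e^{Y_k}\le1$.

Apply Proposition 1 to these sixteen supermartingales. Outside an event of probability at most $16e^{-\ell}$, every entry of both sums in (14) has modulus at most $C_1\theta\Omega_t+\ell/\theta$, for all $t$. The norm of (14) is then at most four times this number, which is $\rho\Omega_t/8+128C_1\ell/\rho$.

For (13), put $\epsilon=1/(12C_0)$. By convexity,

$$e^{\epsilon\nu_k(1+|w_k|^2)}\le1+4\epsilon\nu_ke^{(1+|w_k|^2)/4},\qquad e^{-\omega_k}\le1-\omega_k/2.$$

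Together with (11), this gives

$$\mathbb E_k\,e^{\epsilon\nu_k(1+|w_k|^2)-\omega_k}\le1-\Big(\frac12-\frac{e^{1/4}}3\Big)\mathbb E_k\omega_k\le1.$$

By Proposition 1, the sum in (13) is at most $12C_0(\Omega_t+\ell)$ for all $t$, except with probability $e^{-\ell}$. Finally, $w_k$ is independent of $\{\tau=k\}$, so $\mathbb P[\tau<\infty,\ |w_\tau|^2>2\ell]\le e^{-\ell}$. The lemma follows with $K=\max\{128C_1,\,12C_0+2\}$. □

The last lemma is deterministic. Combined with (13), it shows that when $\lambda_t$ is large, at least one of the two estimates is well excited.

*Lemma 9:* Every sequence $x_1,\dots,x_t\in\mathbb R^2$ satisfies

$$\lambda_t\le6\mu_t+6\sum_{k=1}^{t-1}\nu_k .$$

*Proof.* Let $v$ be a unit vector and $s_k=v^\top x_k$. With $(a,b)=(x_k,x_{k+1})$, the identity $|b|^2a=(a^\top b)b-Db^\perp$ implies

$$s_k^2|b|^2\le\big(|a||s_{k+1}|+|D|\big)^2\le(|a|^2+D^2)(1+s_{k+1}^2).$$

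Add $s_k^2\le|a|^2+D^2$ and divide by $N$ to get

$$(1-\nu_k)s_k^2\le\nu_k(2+s_{k+1}^2).$$

If $\nu_k\le1/3$, this gives $s_k^2\le3\nu_k+s_{k+1}^2/2$. If $\nu_k>1/3$, then $s_k^2\le3\nu_ks_k^2$. In both cases

$$s_k^2\le3\nu_k(1+s_k^2)+\tfrac12s_{k+1}^2.$$

Summation over $k<t$ gives

$$\sum_{k=1}^ts_k^2\le2s_t^2+6\sum_{k=1}^{t-1}\nu_k(1+s_k^2)\le6v^\top U_tv+6\sum_{k=1}^{t-1}\nu_k.$$

Now choose $v$ to minimize $v^\top U_tv$. □

*Proof of Theorem 6.* Work on the event where (12) and (13) hold, with $t=\tau$ and with $\ell$ to be chosen. The weighted fitted errors $(\check A_t-A)x_k$ are an orthogonal projection of the weighted noise. Hence (13) implies

$$\mu_t\|\check A_t-A\|^2\le K(\Omega_t+\ell).\tag{15}$$

Suppose first that $\Omega_t\ge8K\ell/\rho^2$. Then (12) gives $\|\bar A_t-A\|\le\rho/4$. Also $\ell\le\Omega_t$, so the right side of (15) is at most $2K\Omega_t$. If (7) selects $\check A_t$, it follows that $\|\check A_t-A\|<\frac12\|\bar A_t-\check A_t\|$, and therefore $\|\check A_t-A\|<\|\bar A_t-A\|$. With either selection, $\|\widehat A_t-A\|\le\rho/4$.

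In the remaining case,

$$K(\Omega_t+\ell)<9K^2\ell/\rho^2.\tag{16}$$

To prove (8), take $\ell=\rho^4\Lambda/(50K)^2$, so that (16) gives $K(\Omega_t+\ell)<\rho^2\Lambda/200$. If $\lambda_t\ge\Lambda$, Lemma 9 and (13) give $\mu_t\ge\Lambda/12$. Then $\|\check A_t-A\|<\rho/4$ by (15), while (7) gives

$$\|\widehat A_t-\check A_t\|^2\le8K\Omega_t/\mu_t<\rho^2/2.$$

Thus $\|\widehat A_t-A\|<\rho$ in this case too, and (8) is proved.

To prove (9), we show that (16) is unlikely. Put $M=2+\kappa+\|A\|$ and $m=\lfloor(t-1)/(L+1)\rfloor$. We may assume $m\ge1$. For $k=L+1,\ 2(L+1),\dots,m(L+1)$, consider the event

$$\{|x_k|\ge1,\ |w_k|\le1\}.$$

A Gaussian disc probability is largest when the disc is centered at the mean. Hence this event has probability at least $e^{-1/2}(1-e^{-1/2})>1/5$ given $\mathcal F_{k-1}$. By the Azuma–Hoeffding inequality, at least $m/10$ of the events occur, except with probability $e^{-m/50}$.

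When the event occurs, let $j$ maximize $|x_j|$ over $k-L<j\le k$. Then $|x_j|\ge1$ and $|x_{j+1}|\le(M-1)|x_j|$, so

$$\nu_j\ge\frac{|x_j|^2}{1+|x_j|^2+|x_{j+1}|^2}\ge\frac1{M^2}.$$

The windows are disjoint, so (13) gives $K(\Omega_t+\ell)\ge m/(10M^2)$. For $\ell=\rho^2m/(90K^2M^2)$, this excludes (16). The error probability is therefore at most $18e^{-\ell}+e^{-m/50}$. Since $m\ge t/(2L)-1$, (9) follows. □

## V. THE FOURTH POWER CANNOT BE IMPROVED

*Theorem 10:* Let $n=2$, $0<\rho\le1$ and $\Lambda>0$. For every estimator there are a time $t$, a matrix $A$ and a feedback law such that

$$\mathbb P\big[\|\widehat A_t-A\|\ge\rho,\ \lambda_t\ge\Lambda\big]\ge\tfrac15\exp(-120\rho^4\Lambda-30\rho^2).$$

*Remark 5.* The law below alternates between large and small states. It changes the direction of the large states only while the current state is small. Each round adds about $\rho^{-2}$ to $\lambda_t$, but only $3\rho^2$ to the relative entropy between two hypotheses. The law is tuned to the plant, as the supremum in $p_2$ permits. As in [18], the calculation treats a parameter as a Gaussian random variable.

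*Proof.* Put $m=\lceil20\rho^2\Lambda\rceil+4$ and $t=2m$. For $h=\pm1$, $\theta\in\mathbb R$ and $R>0$, let

$$A=\begin{bmatrix}\theta/R&h\rho\\0&0\end{bmatrix},\qquad x_k=\begin{bmatrix}X_k\\Z_k\end{bmatrix},\qquad y_k=\begin{bmatrix}\eta_k\\\varepsilon_k\end{bmatrix}.$$

Take $u_k=0$ for even $k$ and $u_{2j-1}=2^j(R,\zeta_j)^\top$ for $j=1,\dots,m$. Starting from $\beta_1=\zeta_0'=0$, the controller computes $\zeta_j$ from

$$\beta_j-h\rho\zeta_j=\tfrac12(\beta_j-h\rho\zeta'_{j-1})+\tfrac12(\theta+2^{1/2-j}\gamma_j),\tag{17}$$

$$\beta_{j+1}=\tfrac12(\beta_j+2^{-j}\eta_{2j}),\qquad\zeta_j'=\tfrac12(\zeta_j+2^{-j}Z_{2j}),\tag{18}$$

where the seed $\gamma_1,\dots,\gamma_m$ consists of independent $N(0,1)$ variables. This is a feedback law for each $(h,\theta,R)$. The variables $\varepsilon_k$ are pure noise, and

$$Z_{2j-1}=\varepsilon_{2j-2},\qquad Z_{2j}=2^j\zeta_j+\varepsilon_{2j-1}.$$

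For fixed $R$, the observations are equivalent to the chronological record

$$y_0,\ \zeta_1,\ y_1,\ y_2,\ \zeta_2,\ y_3,\ \dots,\ y_t.$$

The quantities in (18) are functions of this record that do not involve $h$ or $\theta$.

Now draw $\theta\sim N(0,1/2)$. Given $(h,\theta)$, the density of the record is a product of Gaussian densities. As $R\to\infty$, it converges pointwise to the density of the model in which

$$\eta_{2j-1}=h\rho Z_{2j-1}+(w_{2j-1})_1,\qquad\eta_{2j}=2^j\theta+h\rho Z_{2j}+(w_{2j})_1.$$

Let $\mathbb P_h$ be the distribution of the record in this model, averaged over $\theta$. By Scheffé's lemma, the averaged distributions for finite $R$ converge to $\mathbb P_h$ in total variation.

We first compute the relative entropy. We claim that, in the limit model, just before $\zeta_j$ is observed, $\theta$ has conditional distribution

$$N(\beta_j-h\rho\zeta_{j-1}',\ 2\cdot4^{-j}).\tag{19}$$

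This is true for $j=1$. Suppose that it holds for $j$. By (17), observing $\zeta_j$ amounts to measuring $\theta$ with noise variance $2\cdot4^{-j}$. The conditional distribution becomes $N(\beta_j-h\rho\zeta_j,\,4^{-j})$. It is unaffected by $y_{2j-1}$ and $\varepsilon_{2j}$. Next, $2^{-j}(\eta_{2j}-h\rho Z_{2j})$ measures $\theta$ with noise variance $4^{-j}$. By (18), this gives (19) for $j+1$.

It follows that, under $\mathbb P_h$ and given the preceding part of the record,

$$\begin{aligned}\zeta_j&\sim N(\zeta'_{j-1},\ \rho^{-2}4^{-j}),&\qquad\varepsilon_k&\sim N(0,1),\\ \eta_{2j-1}&\sim N(h\rho\varepsilon_{2j-2},\ 1),&\qquad\eta_{2j}&\sim N(2^j\beta_j+h\rho\varepsilon_{2j-1},\ 2),\end{aligned}$$

while $\eta_0\sim N(0,1)$. Only the second row depends on $h$. The chain rule gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=m(2\rho^2+\rho^2)=3m\rho^2.\tag{20}$$

Next we bound the excitation. The number $\lambda_t$ is at least the determinant of $\sum_jx_{2j}x_{2j}^\top$ divided by its trace. For a fixed record, $X_{2j}/R\to2^j$, so

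$$\liminf_{R\to\infty}\lambda_t\ \ge\ \min_\zeta\sum_{j=1}^m(Z_{2j}-2^j\zeta)^2\ \ge\ \frac19\sum_{j=2}^m(Z_{2j}-2Z_{2j-2})^2=:Q.$$

The second step is the triangle inequality, applied to the sequence $Z_{2j}-2^j\zeta$. Given the record before $\zeta_j$, the variable $Z_{2j}$ is Gaussian with variance at least $\rho^{-2}$. Hence $\exp[-\frac32\rho^2(Z_{2j}-2Z_{2j-2})^2]$ has conditional mean at most $1/2$, and

$$\mathbb P_+[Q\le\Lambda]\le e^{27\rho^2\Lambda/2}\,2^{1-m}\le1/8.$$

By Fatou's lemma, the set of records $G=\{\lambda_t\ge\Lambda\}$ satisfies $\mathbb P_+[G]\ge3/4$ for all large $R$.

Let $E$ be the set of records for which the $(1,2)$ entry of $\widehat A_t$ is nonnegative. The error is at least $\rho$ outside $E$ when $h=1$, and on $E$ when $h=-1$. Proposition 2 and (20) give

$$\max\{\mathbb P_+[G\setminus E],\ \mathbb P_-[G\cap E]\}\ge\tfrac14e^{-6m\rho^2}.$$

By convergence in total variation, the same holds with $1/5$ in place of $1/4$ for the actual averaged distributions when $R$ is large. Some value of $\theta$ attains at least the average. Since $m\le20\rho^2\Lambda+5$, the theorem follows. □

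## VI. NO CONCENTRATION WITH THREE OR MORE STATES

*Theorem 11:* Let $n\ge3$, $\rho>0$ and $u_k=x_{k-1}$. There is a probability distribution on the symmetric matrices with $A^2=\rho^2I$ such that, for every estimator and every $t\ge1$,

$$\mathbb P\big[\|\widehat A_t-A\|\ge\rho\big]\ge\frac1{3\pi}\tag{21}$$

when $A$ is drawn from this distribution. Yet every such matrix satisfies

$$\mathbb P\Big[\lambda_t<\frac t{4(2+\rho)^2}\Big]\le2e^{-t/32}\qquad\text{for }t\ge25n.\tag{22}$$

*Remark 6.* The law is the same for all plants, so knowing it does not help. In particular, no change of estimator can remove the exceptional set in the almost everywhere results [18], [7].

*Proof.* Since $w_k=x_{k+1}-Ax_k-x_{k-1}$, the linear map from $(x_1,\dots,x_t)$ to $(w_0,\dots,w_{t-1})$ has norm at most $2+\rho$. The joint covariance of the states is therefore at least $(2+\rho)^{-2}I$, and Proposition 3 gives (22).

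For symmetric $A$ with $A^2=\rho^2I$, the cross terms in the likelihood telescope:

$$\sum_{k=0}^t|x_{k+1}-x_{k-1}-Ax_k|^2=\sum_{k=0}^t\big(|x_{k+1}-x_{k-1}|^2+\rho^2|x_k|^2\big)-2x_{t+1}^\top Ax_t.$$

Hence the trajectory has density $H\exp(x_{t+1}^\top Ax_t)$, where $H$ does not depend on $A$. However long the experiment is, the last two states contain all its information about $A$.

Let $n=3$ and take

$$A=h\rho(I-2vv^\top),$$

where $h=\pm1$ is a fair sign and $v$ is independent and uniform on the unit sphere. Two such matrices with opposite signs are at distance $2\rho$, since some unit vector is orthogonal to both of their vectors $v$. Let $\mathbb P_h$ be the distribution of the trajectory given $h$, with density $q_h$.

Let $\varphi\in[0,\pi]$ be the angle between $x_t$ and $x_{t+1}$. Put $s=\rho|x_t||x_{t+1}|$, $\alpha=\cos^2(\varphi/2)$ and $\beta=\sin^2(\varphi/2)$. In coordinates where the two states have directions $(\sqrt\alpha,\pm\sqrt\beta,0)$,

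$$x_{t+1}^\top Ax_t=hs(\alpha-\beta-2\alpha v_1^2+2\beta v_2^2)=\begin{cases}s(1-2v_1^2-2\beta v_3^2)&\text{if }h=1,\\ s(1-2v_2^2-2\alpha v_3^2)&\text{if }h=-1.\end{cases}$$

Averaging over $v$ gives $q_+=H\Phi(\beta)$ and $q_-=H\Phi(\alpha)$, where

$$\Phi(\gamma)=\mathbb E_v\exp\big[s(1-2v_1^2-2\gamma v_3^2)\big]$$

is decreasing in $\gamma$.

Put $\delta=2\sqrt\beta/\pi$. On $[0,\pi/2]$ we have $\sin(\delta\psi)\le\delta\psi\le\sqrt\beta\sin\psi$. For $r\ge0$, this gives

$$\int_0^{\pi/2}e^{-r\sin^2\psi}d\psi\ge\delta\int_0^{\pi/2}e^{-r\sin^2(\delta\psi)}d\psi\ge\delta\int_0^{\pi/2}e^{-r\beta\sin^2\psi}d\psi.$$

Given $v_1$, the variable $v_3^2$ is distributed as $(1-v_1^2)\sin^2\psi$ with $\psi$ uniform on $[0,\pi/2]$. Hence $\Phi(1)\ge\delta\Phi(\beta)$, and

$$\min\{q_+,q_-\}\ge H\Phi(1)\ge\frac{2\beta}\pi\,q_+=\frac{1-\cos\varphi}\pi\,q_+.\tag{23}$$

It remains to bound the mean of $\cos\varphi$ under $\mathbb P_+$. Fix $v$ and use an orthonormal eigenbasis of $A$. The three coordinates of the state are independent scalar processes with coefficients $\rho$, $\rho$ and $-\rho$. Multiplication by $(-1)^k$ turns the third process into a copy of the first two. Thus, with

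$$r_i=\frac{(x_t)_i(x_{t+1})_i}{|x_t||x_{t+1}|},$$

the variables $r_1$, $r_2$ and $-r_3$ have the same distribution. Since $|r_1|+|r_2|+|r_3|\le1$,

$$\mathbb E_+\cos\varphi=\mathbb E_+(r_1+r_2+r_3)=\mathbb E_+r_1\le1/3.$$

By (23), $\int\min\{q_+,q_-\}\ge2/(3\pi)$. Every test for $h$ therefore errs with probability at least $1/(3\pi)$. An estimate with error less than $\rho$ determines $h$, so (21) follows.

For $n>3$, append the diagonal block $\rho I_{n-3}$ to $A$. The added coordinates are independent of $h$, $v$ and the first three coordinates, so the overlap of the two densities is unchanged. □

*Remark 7.* The obstruction also applies to design. Take $n=3$ and $\rho\ge3$ above. If $A+F$ has all eigenvalues in the open unit disc, then $|h\rho+\operatorname{tr}F|<3$, so $\operatorname{tr}F$ reveals $h$. Hence every rule that computes a static state feedback gain from this experiment fails to stabilize some plant in the family with probability at least $1/(3\pi)$.

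*Proof of Theorem 4.* Let $n=1$. The least squares error is $\lambda_t^{-1}\sum_{k=1}^tw_kx_k$. Proposition 1, applied to

$$\exp\Big(\pm\rho\sum_{k=1}^tw_kx_k-\rho^2\lambda_t/2\Big),$$

gives the upper bound in (2), simultaneously for all $t$. For the lower bound, take $t=1$, $A=\pm\rho$, $u_0=1+\sqrt\Lambda$ and $u_1=0$. Then $\mathbb P[\lambda_1\ge\Lambda]\ge3/4$, and the relative entropy is $2\rho^2\mathbb Ex_1^2\le2\rho^2(2\Lambda+3)$. Apply Proposition 2 with $E=\{\widehat A_1\ge0\}$.

Theorems 6 and 10 give (3). Since $1/(3\pi)>1/10$, Theorem 11 with $t$ large gives (4). □

*Proof of Corollary 5.* For $n=1$, use the simultaneous bound just proved and let $\Lambda\to\infty$.

For $n=2$, let $\tau_j$ be the first time at which $\lambda_t\ge2^j$, for $j\ge0$. Compute (7) at these times and hold the estimate constant in between. The bound (8) with $\Lambda=2^j$ is summable in $j$ for each $\rho$. The Borel–Cantelli lemma gives almost sure convergence on $\{\lambda_t\to\infty\}$.

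For $n\ge3$, (22) shows that $\lambda_t\to\infty$ almost surely for every matrix in Theorem 11. If an estimator converged for all of them, the left side of (21) would tend to zero by dominated convergence. This is a contradiction. □

## VII. CONCLUSIONS AND EXTENSIONS

For the Gaussian system (1), estimation bounds that depend only on the level of excitation extend exactly one dimension beyond the scalar case. With two states, the step of delay in the feedback loop gives a bias correction that is valid for every law, and the best exponent is of order $\rho^4\Lambda$. With three states, a fixed linear law can conceal the plant for all time. A general theory for such systems must therefore restrict the plants, the laws or the growth of the signals.

Theorem 6 applies unchanged to a known input matrix $B$, by replacing $u_k$ with $Bu_k$. We have not treated an unknown input matrix or non-Gaussian noise. Also, Theorem 10 uses laws that are not disclosed to the estimator. It leaves open whether the exponent in (3) can be improved when the law is known.

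## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, pages 2312–2320, 2011.

[2] K. J. Åström and B. Wittenmark. On self-tuning regulators. *Automatica*, 9:185–199, 1973.

[3] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5):1848–1869, 2008.

[4] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. *arXiv:2605.01628*, 2026.

[5] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. Finite time identification in unstable linear systems. *Automatica*, 96:342–353, 2018.

[6] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. *arXiv:2107.02266*, 2021.

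[7] P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control*, 35(4):416–424, 1990.

[8] T. L. Lai, H. Robbins, and C. Z. Wei. Strong consistency of least squares estimates in multiple regression II. *Journal of Multivariate Analysis*, 9:343–361, 1979.

[9] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

[10] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1991.

[11] K. Nassiri-Toussi and W. Ren. On the convergence of least squares estimates in white noise. *IEEE Transactions on Automatic Control*, 39(2):364–368, 1994.

[12] B. Nielsen. Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Working paper, Nuffield College, University of Oxford, 2008.

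[13] P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29(4):808–837, 2013.

[14] A. Rantzer. Concentration bounds for single parameter adaptive control. In *Proceedings of the American Control Conference*, 2018.

[15] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. In *International Conference on Machine Learning*, 2019.

[16] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *Conference on Learning Theory*, 2018.

[17] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

[18] J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control*, 22(3):346–352, 1977.

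[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. *arXiv:1011.3027*, 2010.

## APPENDIX: PROOFS AND REFERENCES

Proposition 1 is Ville's maximal inequality.

*Proof of Proposition 2.* If $\mathbb P_+[G\setminus E]\ge1/4$, there is nothing to prove. Otherwise $p=\mathbb P_+[G\cap E]\ge1/2$. With $q=\mathbb P_-[G\cap E]$, the data processing inequality gives

$$\delta\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge\frac12\log\frac1q-\log2.$$

Hence $q\ge e^{-2\delta}/4$. □

*Proof of Proposition 3.* The $t\times n$ matrix with rows $x_k^\top$ is distributed as $X+\sigma W$, where $W$ has independent standard Gaussian entries and is independent of $X$. Condition on $X$ and project onto a subspace of dimension $t-n$ orthogonal to its columns. This does not increase the smallest singular value, and leaves $\sigma$ times a standard Gaussian $(t-n)\times n$ matrix.

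By [19, Corollary 5.35], the smallest singular value of such a standard Gaussian matrix is at least $\sqrt{t-n}-\sqrt n-r$, except with probability $2e^{-r^2/2}$. For $r=\sqrt t/4$ and $t\ge25n$, this lower bound exceeds $\sqrt t/2$. □
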